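# The cost of an unknown censoring law in cure models: a discrepancy characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse probability of censoring weighting allows cure probabilities to be estimated without modelling the survival times of the uncured, provided that censoring is modelled instead. We determine the cost of this exchange up to logarithmic factors. Let the censoring hazard at each time be a common baseline times a member of a uniformly bounded class $\mathcal F$ of functions of the covariates. The class is arbitrary, and the member may change arbitrarily with time. Assume conditionally independent censoring, a continuous bounded cumulative baseline, a known cure threshold, and cure probabilities bounded away from zero. If the law of the covariates and survival time is otherwise free, the minimax error for the overall cure fraction is $n^{-1/2}+D_n/n$, up to logarithmic factors in the second term. Here $D_n$ is the combinatorial discrepancy of $\mathcal F$ on $n$ points. The upper bound extends to logistic cure regression. When $D_n=o(\sqrt n/\log^{12}n)$, a merely consistent auxiliary regression gives asymptotic normality, with variance no larger than under the true censoring weights. The estimator is not claimed to be computationally efficient.

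**Keywords.** Cure regression; Discrepancy; iid representation; Inverse probability censoring weighting; Minimax risk.

**MSC subject classification:** 62N02, 62C20, 62G20, 11K38

## 1 Introduction

In many time-to-event studies, part of the population never experiences the event. Let $T\in(0,\infty]$ be the survival time, $X$ the covariates, and $\pi(x)=\Pr(T=\infty\mid X=x)$ the cure probability. Because of a finite censoring time $C$, we see only $X$, $Y=T\wedge C$ and $\Delta=\mathbb 1(T\le C)$. The customary analysis models both $\pi$ and the latency, that is, the law of $T$ among the uncured (Peng and Dear, 2000; Sy and Taylor, 2000). Patilea and Van Keilegom (2020) replace the latency model by nonparametric estimation.

Burke and Patilea (2018) place the modelling burden on the conditional survivor function $S_C$ of $C$. The response $B^*=1-\Delta/S_C(Y-\mid X)$ has conditional mean $\pi(X)$, so it can stand in for the cure status in a binary regression. They allow any estimator of $S_C$ with a suitable iid representation, and verify this for standard models, using Donsker classes in the semiparametric cases. They also argue that estimating $S_C$ will often improve on knowing it.

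This flexibility has limits, since uniformly consistent estimation is impossible when neither the outcome nor the coarsening mechanism is restricted (Robins and Ritov, 1997). It is therefore natural to ask which censoring models can replace a latency model, and at what cost.

The closest answers concern treatment effects and missing data, with one nuisance function unrestricted. Root-$n$ results are available for sufficiently smooth Hölder classes (Robins et al., 2008), convex Donsker classes of outcome regressions (Hirshberg and Wager, 2021), and sparse logistic propensities (Wang and Shah, 2020). For $k$ discrete strata, Zeng et al. (2024) obtain the minimax error $n^{-1/2}+k/n$ up to a logarithm.

For a general correctly specified class, Gu et al. (2026) obtain $n^{-1/2}+\delta_n^2$ in partially linear and related problems, where $\delta_n$ is the local Rademacher critical radius; see also Gu (2026). This is optimal for the worst class with a given $\delta_n$, but it does not identify the risk of each class. Continuous time brings a further difficulty, because the usual remainders are integrals of one error against another (Ying, 2023).

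We give an answer for each class of censoring hazards, under Assumptions 1 and 2 below. The deciding quantity is the discrepancy, which takes the *minimum* over signs of
$$\sup_{f\in\mathcal F}\Big|\sum_i\pm f(x_i)\Big|,$$
whereas Rademacher complexity takes the average. Discrepancy is familiar in experimental design, where the investigator chooses the signs (Harshaw et al., 2024). Here it governs a problem in which the investigator has no control over who is censored.

Section 2 describes the model and Section 3 the estimator. The results are stated in Section 4 and applied to particular censoring models in Section 5. Section 6 discusses their scope. All proofs are in the Appendix (Section 7).

## 2 Preliminaries

Fix $c_0\in(0,1)$, $M>0$ and a known $\tau>0$. Let $\mathcal F$ be a nonempty class of measurable functions from the covariate space to $[0,1]$. It may depend on $n$. For measurability only, suppose that it has a countable subclass which is dense on every finite set. We observe $n$ independent copies of $(Y,\Delta,X)$.

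**Assumption 1** *(The data).* $T\perp C\mid X$. Almost surely, $T\in(0,\tau]\cup\{\infty\}$, $C<\infty$ and $\pi(X)\ge c_0$.

**Assumption 2** *(The censoring model).* For $t\le\tau$,
$$S_C(t\mid x)=e^{-\Lambda(t\mid x)},\qquad \Lambda(t\mid x)=\int_0^t f_s(x)\,\nu(ds).$$
Here $\nu$ is an unknown atomless measure with $\nu[0,\tau]\le M$, each $f_s$ is an unknown member of $\mathcal F$, and $(s,x)\mapsto f_s(x)$ is measurable.

Write $\mathcal P(\mathcal F)$ for the set of all such laws. No smoothness is imposed on $\pi$, the latency, the law of $X$, or the path $s\mapsto f_s$. The discrepancy of the model is
$$D_n=1\vee\sup_{k\le n}\ \sup_{x_1,\dots,x_k}\ \min_{\chi\in\{-1,1\}^k}\ \sup_{f\in\mathcal F}\Big|\sum_{i=1}^k\chi_if(x_i)\Big|.$$

For a given measurable $\varphi$ with $|\varphi|\le1$, our target is
$$\psi=\mathbb E[\varphi(X)\{1-\pi(X)\}]=\mathbb EU,\qquad U=\frac{\varphi(X)\Delta}{S_C(Y\mid X)}=\varphi(X)(1-B^*).$$
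For $\varphi\equiv1$, the overall cure fraction is $1-\psi$. The logistic likelihood depends on the cure status only through moments of this kind.

All time integrals below are over $[0,\tau]$. Define
$$N_i(t)=\mathbb 1(Y_i\le t,\Delta_i=0),\qquad d\widetilde N_i(t)=dN_i(t)-\mathbb 1(Y_i\ge t)f_t(X_i)\,\nu(dt).$$
Given the covariates, the $\widetilde N_i$ are independent martingales. We also need
$$q(t,x)=\mathbb E(U\mid Y\ge t,X=x).$$
Both $|U|$ and $|q|$ are at most $e^M$. Throughout, $\ell=\log n$, and $\lesssim$ hides constants depending only on $c_0$ and $M$.

## 3 Estimation and inference

The estimator uses a number $D\in[D_n,n]$ and a guess $\widetilde q$ for $q$, with $|\widetilde q|\le e^M$. The choice $\widetilde q=0$ is allowed.

We identify a function $f$ with the vector $(f(X_1),\dots,f(X_n))$, and write $q_t$ for $q(t,\cdot)$. Products and exponentials of vectors are coordinatewise. Put
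$$\|a\|_*=\sup_{f\in\mathcal F}|\langle a,f\rangle|,$$
and let $K\subset[-1,1]^n$ be the closed convex hull of $\mathcal F\cup-\mathcal F$. Lemma 1 provides a positive definite matrix $H$, depending only on the covariates, such that
$$H_{ii}\le1\ \text{ for all }i,\qquad \mathbb E_g\|H^{-1/2}g\|_*\lesssim D\ell^{7/2},\tag{1}$$
where $g$ is a standard Gaussian vector.

Let $m=\lceil\ell\rceil$. Assign the subjects independently to folds. There are two main folds $I,I'$, each with probability $(1-1/\ell)/2$, and $2m$ auxiliary folds $J_1,J_1',\dots,J_m,J_m'$, each with probability $1/(2m\ell)$. For a fold $J$, let $R_J(t)$ be the diagonal matrix with entries $\mathbb 1(i\in J,Y_i\ge t)$. Then
$$\sum_{i\in I}U_i=\langle z,e^h\rangle,\qquad z_i=\varphi(X_i)\Delta_i\mathbb 1(i\in I),\qquad h=\int R_I(t)f_t\,\nu(dt).$$
The vector $h\in[0,M]^n$ is unknown.

### 3.1 Pilot estimates

Each pair $(J,J')=(J_k,J_k')$ yields one estimate $G=G_k$ of $h$. Fold $J$ is used for a kernel ridge version of Aalen's (1980) estimator. Set
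$$L=\ell^4,\qquad p=\frac{c_0e^{-M}}{2m\ell},\qquad \Sigma(t)=H^{1/2}R_J(t)H^{1/2}+L\,\mathrm{Id}.$$
Let $\Pi(t)=H^{1/2}\Sigma(t)^{-1}H^{1/2}R_J(t)$ if
$$\Sigma(t)\succeq \tfrac p2(H+L\,\mathrm{Id}),\tag{2}$$
and let $\Pi(t)=0$ otherwise. Define
$$\widetilde h=\int R_I(t)\Pi(t)\,dN(t),\qquad \Phi(t)=R_I(t)\{\mathrm{Id}-\Pi(t)\}.$$
The part of $h$ missed by $\widetilde h$ is $r=\int\Phi(t)f_t\,\nu(dt)$. It belongs to the known set
$$\mathcal R=M\operatorname{conv}\bigcup_{t\le\tau}\Phi(t)K.$$

Fold $J'$ is used to estimate $r$ by a minimum distance rule in the manner of Yatracos (1985). Let $\mathcal N$ be a maximal $\rho$-separated subset of $\mathcal R$ in Euclidean norm, with $\rho=\sqrt D\,\ell^5$. Let $\mathcal A$ consist of the normalized differences of distinct points of $\mathcal N$. For $a\in\mathcal A$, let $w_a(t)$ minimize
$$\|\Phi(t)^\top a-w\|_*+\sqrt D\,\ell^2\|w\|_2\tag{3}$$
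over vectors $w$ supported on the risk set of $J'$ at time $t$, with $\|w\|_\infty\le D^{-1/2}$. Take
$$\widehat r\in\arg\min_{r'\in\mathcal N}\max_{a\in\mathcal A}\Big|\langle a,r'\rangle-\int\langle w_a,dN\rangle\Big|.$$
The pilot $G$ is $\widetilde h+\widehat r$, with each coordinate truncated to $[-1,M+1]$.

### 3.2 Linearization and balancing

We approximate $e^h$ by $\alpha h+\beta$, where
$$\alpha=\sum_{l=1}^m\frac1{l!}\sum_{j\le l}\ \prod_{k\le l,\,k\ne j}G_k,\qquad \beta=\sum_{l=0}^m\frac{1-l}{l!}\prod_{k\le l}G_k.$$
Using independent pilots in the factors of a Taylor series is an established bias reduction device; see, for example, Koltchinskii and Li (2023).

The remaining unknown, $\langle z,\alpha h\rangle$, is linear in the hazard. We estimate it from the censoring events in $I'$, using balancing weights as in Wang and Shah (2020). Put $b(t)=R_I(t)(z\alpha)$ and
$$\mathcal W(t)=\big\{w:\ w=R_{I'}(t)w,\ \ \|w\|_\infty\le2e^M,\ \ \|b(t)-w\|_*\le D\ell^{12}\big\}.$$
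Let $w(t)$ be the Euclidean projection of $R_{I'}(t)\widetilde q_t$ onto this convex set, or zero if the set is empty. Define
$$\Psi_I=\langle z,\beta\rangle+\int\langle w,dN\rangle,\qquad \widehat\psi=\frac{\Psi_I+\Psi_{I'}}{n(1-1/\ell)},$$
where $\Psi_{I'}$ is obtained by exchanging $I$ and $I'$ throughout the construction.

### 3.3 Cure regression

Let $Z=Z(X)$ be a vector of regressors of fixed dimension, with entries in $[-1,1]$, and let $\pi_\theta(X)=1/(1+e^{-\theta^\top Z})$. Taking $\varphi$ to be each coordinate of $Z$ gives a vector $\widehat\psi$. We set
$$\widehat\theta=\arg\max_\theta\Big[\theta^\top(\bar Z-\widehat\psi)-\frac1n\sum_{i=1}^n\log(1+e^{\theta^\top Z_i})\Big].$$
This is the unweighted logistic criterion of Burke and Patilea (2018), with $\bar Z-\widehat\psi$ in place of $n^{-1}\sum_iZ_iB_i^*$.

## 4 Asymptotic results

### 4.1 Minimax risk

For $\varphi\equiv1$, let
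$$\mathcal E_n(\mathcal F)=\inf_{\widetilde\psi}\ \sup_{P\in\mathcal P(\mathcal F)}\{\mathbb E_P(\widetilde\psi-\psi)^2\}^{1/2},$$
the infimum being over all estimators.

**Theorem 1.** *For every class $\mathcal F$ as in Section 2 and every $n\ge3$,*
$$\frac1{\sqrt n}+\frac{D_n}{n\log^8n}\ \lesssim\ \mathcal E_n(\mathcal F)\ \lesssim\ \frac1{\sqrt n}+\frac{D_n\log^{12}n}{n}.$$
*The constants do not depend on $\mathcal F$ or on the covariate space.*

If $S_C$ were known, the average of the $U_i$ would have error $O(n^{-1/2})$. The second term is thus the cost of not knowing it. Uniform root-$n$ estimation is possible if $D_n=O(\sqrt n/\log^{12}n)$. It is impossible, by any method, if $D_n/(\sqrt n\log^8n)$ is unbounded.

### 4.2 An iid representation

Put
$$\mu_i=U_i+\int q(t,X_i)\,d\widetilde N_i(t),\qquad \|\widetilde q-q\|_\nu^2=\int\mathbb E_X(\widetilde q-q)^2(t,X)\,\nu(dt).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $|\varphi|\le1$, and let $\widetilde q$ be nonrandom with $|\widetilde q|\le e^M$. For $n\ge n_0(c_0,M)$,*
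$$\Big\|\widehat\psi-\frac1n\sum_{i=1}^n\mu_i\Big\|_{L^2}\lesssim\frac{\ell^{-1/2}+\|\widetilde q-q\|_\nu}{\sqrt n}+\frac{D\ell^{12}}n.$$
*Moreover, $\mathbb E\mu_1=\psi$ and*
$$\operatorname{Var}\mu_1=\operatorname{Var}U-\mathbb E\int q^2(t,X)\mathbb 1(Y\ge t)\,\Lambda(dt\mid X).\tag{4}$$

The variable $\mu_1-\psi$ is the familiar efficient influence function for an unrestricted law of $(X,T)$ (Robins and Rotnitzky, 1992). A poor guess $\widetilde q$ affects only the constant in front of $n^{-1/2}$.

### 4.3 Asymptotic normality

**Theorem 3.** *Fix a law satisfying Assumptions 1 and 2 for every $n$. Suppose that $\mathbb EZZ^\top$ is nonsingular and that $\theta_0$ solves $\mathbb E[Z\{\pi(X)-\pi_{\theta_0}(X)\}]=0$.*

1. *If $D\ell^{12}=o(n)$, then $\widehat\theta-\theta_0=O_{\mathbb P}(n^{-1/2}+D\ell^{12}/n)$.*
2. *Suppose that $D\ell^{12}=o(\sqrt n)$, and that each guess $\widetilde q$ is independent of the sample and satisfies $\|\widetilde q-q\|_\nu=o_{\mathbb P}(1)$. Then*
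$$\sqrt n(\widehat\theta-\theta_0)\rightsquigarrow N(0,A^{-1}VA^{-1}),$$
*where $A=\mathbb E[\pi_{\theta_0}(1-\pi_{\theta_0})ZZ^\top]$ and, with $q$ now vector-valued,*
$$V=\operatorname{Var}\{Z(B^*-\pi_{\theta_0})\}-\mathbb E\int (qq^\top)(t,X)\mathbb 1(Y\ge t)\,\Lambda(dt\mid X).$$

If the logistic model is correct, $\theta_0$ is its true parameter. The first term of $V$ is the score variance under the true censoring weights, so $\widehat\theta$ is asymptotically at least as precise as that infeasible estimator. For Euclidean covariates, a consistent guess can always be computed from $\lceil\sqrt n\rceil$ held-out observations (Lemma 5).

## 5 Examples of censoring models

Each class below consists of the $[0,1]$-valued functions of the stated form. The dimension $d$ is fixed, $1\le W\le n$, and constants may depend on the fixed features of the class. The bounds are justified in Section 7.3.

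| Censoring hazard, relative to the baseline | Discrepancy $D_n$ |
|---|---|
| Cox, with bounded covariates in $\mathbb R^d$ and bounded time-varying coefficients | $O(1)$ |
| Additive, with $k$ regressors | $O(k)$ |
| Free on each of $k$ strata | of order $k\wedge n$ |
| Hölder ball of order $\gamma<d$ on $[0,1]^d$ | of order $n^{1-\gamma/d}$ |
| Linear combinations of box indicators, with total absolute weight at most $W$ | between orders $W$ and $W\log^dn$ |
| The same with half-spaces in place of boxes | $O(Wn^{1/2-1/(2d)})$ |

The box class describes ensembles of regression trees. By Theorem 1, its minimax error is $n^{-1/2}+W/n$ up to logarithms, so the root-$n$ threshold is $W\approx\sqrt n$.

This class contains step functions with about $(W^2n)^{1/3}$ free steps, each of height about $(W/n)^{1/3}$. By the usual hypercube argument, $S_C$ cannot be estimated uniformly faster than $(W/n)^{1/3}$. Any bound in terms of the squared estimation error therefore requires $W=O(n^{1/4})$ for a root-$n$ rate. At $W=n^{0.49}$, for instance, $S_C$ cannot be estimated faster than $n^{-0.17}$, yet the cure fraction is root-$n$ estimable under arbitrary latency.

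## 6 Discussion

The results also apply outside cure models. Recoding $T>\tau$ as $T=\infty$ turns a survival probability at a fixed horizon into a cure fraction, provided that $\Pr(T>\tau\mid X)\ge c_0$.

The lower bound uses the freedom in $\pi$, in the law of $X$, and in the time variation of $f_t$. If $\pi$ is known to be exactly logistic, or either of the other two is restricted, the upper bound remains valid but need not be sharp.

The estimator searches over a net which may be exponentially large, and we have not optimized the logarithmic exponents. The variance comparison in Theorem 3 concerns this estimator and makes no assertion about plug-in weights.

## 7 Appendix

### 7.1 Results used in the proofs

Write $K_\sigma$ for the projection of a set $K$ onto the coordinates in $\sigma$.

**(F1) Gaussian inequalities** (Ledoux and Talagrand, 1991). For any seminorm, $\mathbb E\|Q^{1/2}g\|$ is monotone in the covariance $Q$, and $(\mathbb E\|g\|^u)^{1/u}\lesssim\sqrt u\,\mathbb E\|g\|$ for $u\ge1$. If $\zeta$ has independent centred coordinates in $[-1,1]$, these moments of $\|\zeta\|$ are at most those of $\sqrt{\pi/2}\,\|g\|$. A finite $\rho$-separated set $\mathcal N$ satisfies Sudakov's inequality, $\rho^2\log|\mathcal N|\lesssim(\mathbb E\max_{x\in\mathcal N}\langle g,x\rangle)^2$.

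**(F2) Pisier's inequality** (Pisier, 1989, Chapter 2). For any norm on $\mathbb R^N$ and any square-integrable $F(g)\in\mathbb R^N$, the matrix $A'=\mathbb E[F(g)g^\top]$ satisfies $\mathbb E\|A'g\|^2\lesssim\log^2(2N)\,\mathbb E\|F(g)\|^2$.

**(F3) Restricted invertibility** (Spielman and Srivastava, 2012). An orthogonal projection $P$ of rank $k$ in $\mathbb R^N$ has a principal submatrix $P_{\sigma\sigma}\succeq\frac k{4N}\mathrm{Id}$ with $|\sigma|\ge k/8$.

**(F4) The Sauer–Shelah lemma.** A set containing more than half of $\{-1,1\}^k$ projects onto $\{-1,1\}^\sigma$ for some $\sigma$ with $|\sigma|\ge k/2$.

**(F5) Entropy and shattering** (Alon et al., 1997). Let $K\subset[-1,1]^N$ be convex and $0<\varepsilon\le1$. Suppose that no $K_\sigma$ with $|\sigma|>k$ contains a translate of $[-\varepsilon/4,\varepsilon/4]^\sigma$. Then $K$ has a sup-norm $\varepsilon$-net of log-cardinality $\lesssim(1+k)\log^2(2N/\varepsilon)$. For convex sets, containing such a cube is equivalent to fat-shattering, by interpolation in one coordinate at a time.

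**(F6) Banaszczyk's theorem** (Banaszczyk, 1998). For any seminorm and any vectors with $\|v_i\|_2\le1$, there are signs with $\|\sum_i\chi_iv_i\|\lesssim\mathbb E\|g\|$.

**(F7) Bernstein inequalities** (van de Geer, 1995; Tropp, 2012). A martingale $S$ starting at zero, with jumps bounded by $b$, satisfies
$$\Pr(|S_\tau|>u,\ \langle S\rangle_\tau\le v)\le2\exp\{-u^2/(2v+2bu)\}.$$
The same bound, multiplied by $n$, holds for the operator norm of a sum of independent centred symmetric $n\times n$ matrices $S_i$ with $\|S_i\|\le b$ and $\|\sum_i\mathbb ES_i^2\|\le v$.

### 7.2 Proofs

We take $n$ large. "With high probability" means with probability $1-O(n^{-20})$; the exponent can be increased by changing constants. For a compact convex symmetric set $K$, write $\|a\|_*=\max_{f\in K}\langle a,f\rangle$ and
$$s(K)=\max\{\varepsilon|\sigma|:\ [-\varepsilon,\varepsilon]^\sigma\subset K_\sigma\}.$$
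Every sign vector on such a $\sigma$ has $\|\chi\|_*\ge\varepsilon|\sigma|$. Hence the set $K$ of Section 3 has $s(K)\le D_n$.

The first lemma therefore gives (1). It is a variant of the factorization theorem of Dadush et al. (2018), and we follow their strategy, with cubes in place of volumes.

**Lemma 1.** *Let $K\subset\mathbb R^N$, $N\le n$, be compact, convex and symmetric. There is a positive definite $H$ with all $H_{ii}\le1$ and $\mathbb E\|H^{-1/2}g\|_*\lesssim\{1+s(K)\}\ell^{7/2}$.*

**Proof.** Replace $K$ by $K+n^{-1}[-1,1]^N$. Comparison of support functions shows that $s=s(K)$ increases by at most one. Now $K$ is the unit ball of a norm $\|\cdot\|_K$, dual to $\|\cdot\|_*$.

Minimize $\|A^{-1}\|_{\rm HS}^2$ over invertible matrices with $\mathbb E\|Ag\|_*^2\le1$. The minimum exists by compactness. By polar decomposition and rotation invariance, we may take $A$ positive definite. Put $\Theta=\operatorname{tr}A^{-2}$. Differentiating along the segment from $A$ to $A'$ gives
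$$\operatorname{tr}(A^{-3}A')\le\Theta\quad\text{whenever }\mathbb E\|A'g\|_*^2\le1.$$
In the notation of (F2), $\mathbb E\langle A^{-3}g,F(g)\rangle=\operatorname{tr}(A^{-3}A')$. Duality and (F2) therefore yield $\mathbb E\|A^{-3}g\|_K\lesssim\ell\Theta$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A^{-1}$. As $\sum_k\lambda_k^2=\Theta$, some $k$ has $\lambda_k^2\gtrsim\Theta/(k\ell)$. If $P$ projects onto the first $k$ eigenvectors, (F1) gives
$$\mathbb E\|Pg\|_K\lesssim\ell\Theta\lambda_k^{-3}\lesssim \ell^{5/2}k^{3/2}\Theta^{-1/2}.$$
Choose $\sigma$ by (F3). By (F1) again, a uniform sign vector $\chi$ on $\sigma$ satisfies
$$\mathbb E\|\chi\|_{K_\sigma}\lesssim\ell^{5/2}k(N/\Theta)^{1/2}.$$
Put $1/\varepsilon=4\,\mathbb E\|\chi\|_{K_\sigma}$. At least three quarters of the vertices of $[-\varepsilon,\varepsilon]^\sigma$ lie in $K_\sigma$. By (F4) and convexity, $s\ge\varepsilon k/16$. Thus $(\Theta/N)^{1/2}\lesssim s\ell^{5/2}$, and $Q=(2\Theta/N)A^2$ satisfies
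$$\operatorname{tr}Q^{-1}=N/2,\qquad \mathbb E\|Q^{1/2}g\|_*\lesssim s\ell^{5/2}.$$

At least half of the indices have $(Q^{-1})_{ii}\le1$, which is equivalent to $e_ie_i^\top\preceq Q$. Remove these indices, and repeat the argument for the projection of $K$ onto the others. The process stops after $O(\ell)$ rounds.

Let $\bar Q$ be the sum of the resulting matrices, padded with zeros. It is positive definite and dominates every $e_ie_i^\top$. Moreover, $\bar Q^{1/2}g$ is distributed as a sum of independent Gaussian vectors, one from each round. The triangle inequality shows that $H=\bar Q^{-1}$ has the required properties. ∎

Lemmas 2–4 are conditional on the covariates, with $K$ and $H$ as in Section 3. Note that $\|a\|_*\le\|a\|_1$. The next lemma transfers weights onto a random risk set. Its proof uses offset symmetrization (Liang et al., 2015) and sup-norm covering (Srebro et al., 2010).

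**Lemma 2.** *Let $0<\eta,p\le1$. Let $\zeta$ have independent centred coordinates in $[-1,1]$. Let $S\subset\{1,\dots,n\}$ contain each index independently with probability at least $p$. With high probability:*

*(a) $\zeta=\zeta'+\zeta''$, where $\|\zeta'\|_\infty\le\eta$ and $\|\zeta''\|_*\lesssim D\ell^{9/2}/\eta$.*

*(b) For every $a\in\mathbb R^n$ there is $w$ supported on $S$ with*
$$\|w\|_\infty\le2\|a\|_\infty/p,\qquad \|a-w\|_*\lesssim D\ell^{9/2}p^{-2}\|a\|_\infty.$$

*(c) For every $a\in\mathbb R^n$ there is $w$ supported on $S$ with*
$$\|w\|_2\lesssim p^{-1/2}\|a\|_2,\qquad \|a-w\|_*\lesssim\ell(D/p)^{1/2}\|a\|_2.$$

**Proof.** (a) Put $P=H(H+\lambda\,\mathrm{Id})^{-1}$, where $\lambda$ is a large multiple of $\ell/\eta^2$. Then $P^2\preceq H/\lambda$, so each row of $P$ has squared norm at most $1/\lambda$. Hoeffding's inequality gives $\|P\zeta\|_\infty\le\eta$ with high probability.

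Also $(\mathrm{Id}-P)^2\preceq\lambda H^{-1}$. By (1), (F1) with $u=\ell$, and Markov's inequality, $\|(\mathrm{Id}-P)\zeta\|_*\lesssim\sqrt{\lambda\ell}\,D\ell^{7/2}$ with high probability.

(b) By thinning, assume that the inclusion indicators $\delta_i$ are Bernoulli$(p)$. Let $\delta'$ be an independent copy, and put $\zeta=\delta'-\delta$ and
$$\Xi=\max_{f\in K}\sum_i(p/2-\delta_i)|f_i|.$$
For every $u$, Jensen's inequality gives
$$\mathbb E(\Xi-u)_+\le\mathbb E\Big(\max_{f\in K}\Big\{\sum_i\zeta_i|f_i|-\tfrac p2\|f\|_1\Big\}-u\Big)_+.$$
For any continuous function $c$ on $K$, $\max(c+|f_i|)$ equals the larger of $\max(c\pm f_i)$, while $\max(c-|f_i|)$ is at most the smaller. The $\zeta_i$ are independent and symmetric. We may therefore replace $\zeta_i|f_i|$ by $\zeta_if_i$, one index at a time, without decreasing the right side.

The resulting maximum never exceeds $n$. By (a) with $\eta=p/2$, it is at most some $u\lesssim D\ell^{9/2}/p$, outside an event of probability $O(n^{-21})$. Hence $\Xi\le u+1$ with high probability. On this event,
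$$\|f\|_1\le\tfrac2p(\|f_S\|_1+u+1)\quad\text{for all }f\in K.$$
For any compact convex $\mathcal V$, the minimax theorem gives
$$\min_{w\in\mathcal V}\|a-w\|_*=\max_{f\in K}\Big\{\langle a,f\rangle-\max_{w\in\mathcal V}\langle w,f\rangle\Big\}.\tag{5}$$
Take $\mathcal V$ to be the sup-norm ball of radius $2\|a\|_\infty/p$ in $\mathbb R^S$.

(c) For a fixed index set $E$, we have $\mathbb Ee^{-|S\cap E|}\le e^{-p|E|/2}$. Thus $|E|\le\frac2p(|S\cap E|+u)$ with probability at least $1-e^{-u}$.

For each dyadic $\varepsilon\in[1/(2n),1/2]$, (F5) gives an $\varepsilon/4$-net of $K$ of log-cardinality $\lesssim D\ell^2/\varepsilon$. Here we use $s(K)\le D$, and the fact that a symmetric convex set containing a cube also contains its centred translate. If $f^0$ is the net point for $f$, then
$$\{i:|f_i|>\varepsilon\}\subset\{i:|f_i^0|>3\varepsilon/4\}\subset\{i:|f_i|>\varepsilon/2\}.$$
A union bound over the middle sets shows that, with high probability, for all $f$ and $\varepsilon$,
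$$\#\{i:|f_i|>\varepsilon\}\lesssim p^{-1}\big[\#\{i\in S:|f_i|>\varepsilon/2\}+D\ell^2/\varepsilon\big].$$
Multiplying by $\varepsilon^2$ and summing gives $\|f\|_2^2\lesssim p^{-1}(\|f_S\|_2^2+D\ell^2)$. Now apply (5) to a Euclidean ball in $\mathbb R^S$. ∎

Let $\mathcal G$ be generated by the covariates, the fold labels and the data in $I$. Given $\mathcal G$, the pilots $G_1,\dots,G_m$ are independent. When a stochastic integral involves one fold, we treat the labels and all other folds as known at time zero. The integrands of Section 3 are then predictable.

**Lemma 3.** *Each pilot can be written $G=h+\xi+\delta$, where with high probability $\|\xi\|_\infty\le1/\ell$ and $\|\delta\|_2^2\lesssim D\ell^{10}$. Moreover, $\Gamma=\mathbb E[(G-h)(G-h)^\top\mid\mathcal G]$ satisfies*
$$(\mathbb E\|\Gamma\|_{\rm HS}^2)^{1/2}\lesssim\sqrt n/\ell+D\ell^{10}.$$

**Proof.** *Risk sets.* The set $S_J=\{j\in J:Y_j\ge\tau\}$ is contained in every risk set of $J$. Its inclusion indicators are independent, with probabilities at least $p\asymp\ell^{-2}$. The same holds for $S_{J'}$.

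Thin $S_J$ to Bernoulli$(p)$ indicators $\iota_j$, and put $v_j=(H+L\,\mathrm{Id})^{-1/2}H^{1/2}e_j$. Then $\|v_j\|_2^2\le1/L$ and $\sum_jv_jv_j^\top\preceq\mathrm{Id}$. By (F7),
$$\Pr\Big(\Big\|\sum_j(\iota_j-p)v_jv_j^\top\Big\|>p/2\Big)\le2ne^{-pL/12}.$$
As $pL\asymp\ell^2$, condition (2) holds for all $t\le\tau$ with high probability.

*The noise.* We have $\widetilde h=h-r+\xi$, where $\xi=\int R_I\Pi\,d\widetilde N$. Whenever $\Pi\ne0$,
$$\Pi\Pi^\top\preceq H^{1/2}\Sigma^{-1}H^{1/2},\qquad H^{1/2}\Sigma^{-1}H^{1/2}\preceq\tfrac2p\mathrm{Id},\qquad H^{1/2}\Sigma^{-1}H^{1/2}\preceq H/L.\tag{6}$$
Thus each $\xi_i$ has jumps bounded by $1/L$ and predictable variation at most $M/L$. By (F7), $\|\xi\|_\infty\le1/\ell$ with high probability.

Also, $\mathbb E(\xi\xi^\top\mid\mathcal G)$ has operator norm at most $2M/p$ and trace at most $Mn/L$. Its Hilbert–Schmidt norm is therefore $\lesssim\sqrt n/\ell$.

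*The size of the net.* Suppose that (2) holds for all $t$. Then $(\mathrm{Id}-\Pi)H^{1/2}=LH^{1/2}\Sigma^{-1}$, and by (6) this matrix has squared operator norm at most $2L/p$. Hence $\Phi^\top\Phi\preceq(2L/p)H^{-1}$. By (1) and (F1),
$$\mathbb E_g\|\Phi(t)^\top g\|_*\lesssim D\ell^{13/2}.$$
The matrix $\Phi(t)$ takes at most $n+1$ values. The moment bound in (F1) therefore gives $\mathbb E_g\max_{x\in\mathcal R}\langle g,x\rangle\lesssim D\ell^7$. By Sudakov's inequality, $\log|\mathcal N|\lesssim D\ell^4$.

*Estimation of $r$.* By (6), $\|\Phi(t)^\top a\|_2\lesssim\ell$ for $a\in\mathcal A$. Apply Lemma 2(c) to $S_{J'}$. With high probability, for all $a$ and $t$, there is $w$ supported on $S_{J'}$ with
$$\|w\|_2\lesssim\ell^2,\qquad \|\Phi(t)^\top a-w\|_*\lesssim\sqrt D\,\ell^3.$$
Deleting the coordinates with $|w_j|>D^{-1/2}$ changes $w$ by at most $\sqrt D\|w\|_2^2$ in the norm $\|\cdot\|_1$. The minimum in (3) is thus $\lesssim\sqrt D\,\ell^4$, and in particular $\|w_a(t)\|_2\lesssim\ell^2$.

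Now write
$$\int\langle w_a,dN\rangle-\langle a,r\rangle=\int\langle w_a-\Phi^\top a,f_t\rangle\,d\nu+\int\langle w_a,d\widetilde N\rangle.$$
On the events above, the first term is $O(\sqrt D\,\ell^4)$. The second has jumps bounded by $D^{-1/2}$ and predictable variation $O(\ell^4)$. Apply (F7), with a union bound over the at most $|\mathcal N|^2$ directions. With high probability, the largest absolute error $\epsilon$ over $a\in\mathcal A$ is $O(\sqrt D\,\ell^4)$.

Choose $r_0\in\mathcal N$ within $\rho$ of $r$. The definition of $\widehat r$ gives $|\langle a,\widehat r-r_0\rangle|\le2(\epsilon+\rho)$ for every $a\in\mathcal A$. Taking $a$ parallel to $\widehat r-r_0$ yields $\|\widehat r-r\|_2\lesssim\rho$.

*Conclusion.* Put $\delta=G-h-\xi$. If $\|\xi\|_\infty\le1$, then $h+\xi$ lies in the truncation box, so $\|\delta\|_2\le\|\widehat r-r\|_2$. In all cases $\|\delta\|_2^2\lesssim n^3$. Hence $\mathbb E\|\delta\|_2^4\lesssim D^2\ell^{20}$. Finally,
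$$\|\Gamma\|_{\rm HS}\le2\|\mathbb E(\xi\xi^\top\mid\mathcal G)\|_{\rm HS}+2\,\mathbb E(\|\delta\|_2^2\mid\mathcal G),$$
which gives the last assertion. ∎

**Lemma 4.** *We have*
$$\|\langle z,e^h-\alpha h-\beta\rangle\|_{L^2}\lesssim\sqrt n/\ell+D\ell^{10},\qquad |\alpha_i-e^{h_i}|\lesssim n^{-1}+\max_k|G_{k,i}-h_i|.$$

**Proof.** Put $u_k=h-G_k$. Telescoping twice gives
$$h^l-\prod_{k\le l}G_k-\sum_{j\le l}u_j\prod_{k\le l,\,k\ne j}G_k=\sum_{k<j\le l}u_ku_j\,h^{k-1}\prod_{k<i\le l,\,i\ne j}G_i.$$
Divide by $l!$ and sum over $l\le m$. The left side becomes $e^h-\alpha h-\beta$, up to $O(1/n)$ in each coordinate.

After pairing with $z$, each term on the right has the form $u_k^\top Qu_j$. Here $Q$ is diagonal, has norm at most $(M+1)^{l-2}$, and involves neither $G_k$ nor $G_j$. Given $\mathcal G$ and the other pilots, the second moment of this term is
$$\operatorname{tr}(Q\Gamma_jQ\Gamma_k)\le(M+1)^{2l-4}\|\Gamma_j\|_{\rm HS}\|\Gamma_k\|_{\rm HS}.$$
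The first claim follows from Lemma 3, the Cauchy–Schwarz inequality, and $\sum_ll^2(M+1)^l/l!<\infty$.

For the second claim, replace each $G_k$ in $\alpha$ by $h$. This changes $\alpha_i$ by $O(\max_k|u_{k,i}|)$ and leaves $\sum_{l<m}h_i^l/l!$. ∎

**Proof of Theorem 2.** Fix $t$ and put $\eta=\ell^{-1/2}$. We first show that $\mathcal W(t)$ contains a point close to $R_{I'}(t)q_t$. Decompose
$$b(t)-R_{I'}(t)q_t=\{R_I(t)U-R_{I'}(t)q_t\}+R_I(t)\{z(\alpha-e^h)\},$$
where $U=(U_1,\dots,U_n)$. Given the covariates, the first vector has independent bounded coordinates. They are centred by the definition of $q$, because $I$ and $I'$ are equally likely. Lemma 2(a) therefore applies to it.

For the second vector, use Lemmas 3 and 4. With high probability, its coordinates are $O(\eta)$ wherever $\max_k|\delta_{k,i}|\le\eta$. The remaining coordinates have total absolute value
$$\lesssim\eta^{-1}\sum_{k\le m}\|\delta_k\|_2^2\lesssim D\ell^{23/2}.$$
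Consequently, with high probability,
$$b(t)-R_{I'}(t)q_t=a+a',\qquad \|a\|_\infty\lesssim\eta,\qquad\|a'\|_*\lesssim D\ell^{23/2}.$$

Apply Lemma 2(b) to $a$ and to $\{j\in I':Y_j\ge\tau\}$, whose inclusion probabilities are bounded below by a constant. That lemma holds simultaneously for all vectors, so their dependence is immaterial. We obtain $w^\circ$ with $\|w^\circ\|_\infty\lesssim\eta$ and $R_{I'}(t)q_t+w^\circ\in\mathcal W(t)$.

Projection onto a convex set does not increase distances to its points. Hence, with high probability,
$$\|w(t)-R_{I'}(t)q_t\|_2\le\|\widetilde q_t-q_t\|_2+2\|w^\circ\|_2.$$
The vectors $w(t)$, $b(t)$ and $q_t$ always have bounded coordinates. Thus, uniformly in $t$,
$$\mathbb E\|w(t)-b(t)\|_*^2\lesssim D^2\ell^{24},\qquad \mathbb E\|w(t)-R_{I'}(t)q_t\|_2^2\lesssim n\,\mathbb E(\widetilde q-q)^2(t,X)+n/\ell.\tag{7}$$

Since $\langle z,\alpha h\rangle=\int\langle b,f_t\rangle\,d\nu$, we have the exact identity
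$$\begin{aligned}\Psi_I-\sum_{i\in I}U_i-\sum_{j\in I'}\int q(t,X_j)\,d\widetilde N_j={}&-\langle z,e^h-\alpha h-\beta\rangle+\int\langle w-b,f_t\rangle\,d\nu\\&+\int\langle w-R_{I'}q_t,d\widetilde N\rangle.\end{aligned}$$
Bound the first term by Lemma 4, the second by (7) and Minkowski's inequality, and the third by (7) and the martingale isometry. The total $L^2$ norm is
$$\lesssim\sqrt n\,(\ell^{-1/2}+\|\widetilde q-q\|_\nu)+D\ell^{12}.$$

Add the corresponding identity for $\Psi_{I'}$. The leading terms sum to $\sum_{i\in I\cup I'}\mu_i$. The $\mu_i$ are bounded and independent of the labels, so this sum, divided by $n(1-1/\ell)$, differs from $n^{-1}\sum_i\mu_i$ by $O((n\ell)^{-1/2})$ in $L^2$. This proves the representation.

Finally, $\int q\,d\widetilde N_1$ is centred, and its variance is the subtracted term in (4). Since $U_1\,dN_1=0$, its covariance with $U_1$ is minus that term. This proves (4). ∎

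**Proof of Theorem 1.** For the upper bound, use Theorem 2 with $D=D_n$ and $\widetilde q=0$. Averaging over the fold labels gives a nonrandomized estimator with no larger risk. Bounded values of $n$ are absorbed in the constant.

The lower bound $n^{-1/2}$ follows from the Bernoulli submodel with constant $X$ and $\nu=0$. It remains to treat large $n$ with $D_n\ge\sqrt n$. Steps 2 and 3 adapt the moment matching method of Lepski et al. (1999), as used for discrete covariates by Zeng et al. (2024).

*Step 1: a cube of hazards.* Choose at most $n$ points on which every sign vector has $\|\chi\|_*\ge D_n/2$. Form $K$ on these points, and take $H$ from Lemma 1. Apply (F6) to the vectors $H^{1/2}e_i$ and the seminorm $\|H^{-1/2}\cdot\|_*$. This gives $D_n\lesssim\{1+s(K)\}\ell^{7/2}$. So some $K_\sigma$ contains $[-\varepsilon,\varepsilon]^\sigma$, with
$$\varepsilon|\sigma|\gtrsim D_n\ell^{-7/2},\qquad 1/n\le\varepsilon\le1.$$

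Let $K^+$ be the convex hull of $\mathcal F\cup\{0\}$ on these points. Then $K$ lies in the closure of $K^+-K^+$. The vertices of the cube are $2\varepsilon$-separated, so every sup-norm $\varepsilon/4$-net of $K^+$ has at least $2^{|\sigma|/2}$ points.

By (F5), there are distinct points $x_0,\dots,x_k$, with $k<n$, on which the projection of $K^+$ contains a cube $\prod_{j=0}^k[a_j,a_j+\gamma]$. Here
$$\gamma\le1,\qquad\gamma k\gtrsim D_n\ell^{-11/2}.\tag{8}$$
In particular, $k\to\infty$ uniformly over the classes under consideration.

*Step 2: a family of laws.* Rescale time so that $\tau=1$. Put
$$y_*=\frac1{64e^Mm^2},\qquad\kappa=1-e^{-M\gamma},\qquad c_1=(1-c_0)e^{-M},\qquad u(y)=\frac{y_*}{y-\kappa y_*}.$$
On $[y_*,1]$ we have $0\le u\le e^M$. For $(y_1,\dots,y_k)\in[y_*,1]^k$, $j\ge1$ and $t\le1$, set
$$\Pr(X=x_j)=\frac{y_j}n,\qquad 1-\pi(x_j)=c_1u(y_j),\qquad S_C(t\mid x_j)=e^{-Ma_jt}\Big\{1-\frac{y_*}{y_j}(1-e^{-M\gamma t})\Big\}.$$
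Put the remaining mass at $x_0$, with $\pi(x_0)=1$ and censoring hazard $Ma_0$. Uncured subjects have $T=1$, and $C=2$ whenever $C>1$. Assumption 1 holds.

Each $S_C(\cdot\mid x_j)$ is a mixture of two exponential survivor functions. Its hazard is therefore $M\lambda_j(t)$, with $\lambda_j$ continuous and valued in $[a_j,a_j+\gamma]$.

The joint density of $X=x_j$ and censoring at $t<1$ is affine in $y_j$. The other two outcomes at $x_j$ also have affine probabilities, because
$$\Pr(X=x_j,C>1)=\frac{e^{-Ma_j}(y_j-\kappa y_*)}n,\qquad\Pr(X=x_j,\Delta=1)=\frac{e^{-Ma_j}c_1y_*}n.$$
The target, however, is
$$\psi=\frac{c_1y_*}n\sum_{j=1}^k\{1+\kappa u(y_j)\}.\tag{9}$$

*Step 3: two priors.* We have $u(y_*)-u(2y_*)\ge1/2$. If a polynomial of degree at most $m$ approximated $u$ within $1/8$ on $[y_*,1]$, it would change by at least $1/4$ between these two points. Markov's derivative inequality bounds that change by $4m^2e^My_*=1/16$, so no such polynomial exists.

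By the Hahn–Banach theorem, there are therefore two probability measures on $[y_*,1]$ with the same first $m$ moments, whose integrals of $u$ differ by at least $1/4$. Draw the $y_j$ independently from one measure or the other.

An observation can be generated in two stages. First draw a label, equal to each $j\in\{1,\dots,k\}$ with probability $1/n$, and to $0$ otherwise. Label $j\ge1$ produces $X=x_j$ with probability $y_j$. All other cases produce $X=x_0$.

The law of the labels does not depend on $y$. Given label $j\ge1$, the density of the observation is affine in $y_j$ and free of the other parameters. The two mixtures thus coincide whenever no nonzero label occurs more than $m$ times. Their total variation distance is at most $n/(m+1)!=o(1)$.

By (9), the prior means of $\psi$ differ by at least $c_1y_*\kappa k/(4n)$. The prior standard deviations are smaller by a factor $O(k^{-1/2})$. Chebyshev's inequality and the usual reduction to testing show that every estimator has root mean squared error
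$$\gtrsim\frac{y_*\kappa k}n\gtrsim\frac{\gamma k}{n\ell^2}\gtrsim\frac{D_n}{n\ell^8}$$
under one of the priors. The last inequality uses (8).

*Step 4: returning to $\mathcal F$.* So far the hazards lie in the convex hull of $\mathcal F\cup\{0\}$. Divide $[0,1]$ into $N$ equal intervals. On each, independently draw a member of $\mathcal F\cup\{0\}$ whose mean at $(x_j)_j$ is $(\lambda_j(t))_j$, evaluated at the left endpoint. Finitely many members suffice for all $y$ and $t$, since the cube has finitely many vertices.

Use the drawn function as $f_t$, with $\nu(dt)=M\,dt$. If zero is drawn, put $\nu=0$ on that interval. Every resulting law belongs to $\mathcal P(\mathcal F)$, and $\psi$ is unchanged.

Keep $n$ fixed and let $N\to\infty$. The cumulative hazards converge in probability to those of Step 2. Distinct censoring times in $[0,1]$ eventually fall in distinct intervals, so their hazard factors in the likelihood are independent, with the correct limiting means. All factors are bounded. Hence the mixture densities of the sample converge almost everywhere to those of Step 3, and in total variation by Scheffé's lemma. The testing bound therefore holds within $\mathcal P(\mathcal F)$. ∎

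**Proof of Theorem 3.** By Theorem 2, applied conditionally on the guesses, the gradient of the criterion at $\theta_0$ is
$$\frac1n\sum_{i=1}^n\Big[Z_i\{B_i^*-\pi_{\theta_0}(X_i)\}-\int q(t,X_i)\,d\widetilde N_i(t)\Big]+\epsilon_n.$$
Here $\epsilon_n=O_{\mathbb P}(n^{-1/2}+D\ell^{12}/n)$ in part 1, and $\epsilon_n=o_{\mathbb P}(n^{-1/2})$ in part 2. The summands are iid, bounded and centred. The martingale term is uncorrelated with functions of $X$, so the calculation for (4) shows that their variance is $V$.

The criterion is concave. Its Hessian converges uniformly near $\theta_0$ to a continuous limit, equal to $-A$ at $\theta_0$. Thus the maximizer exists with probability tending to one, and $\widehat\theta-\theta_0$ equals $A^{-1}+o_{\mathbb P}(1)$ times the gradient. Both assertions follow. ∎

**Lemma 5.** *Fix a law satisfying Assumptions 1 and 2, with $X\in\mathbb R^d$. There is an estimator $\widetilde q$, bounded by $e^M$, with $\|\widetilde q-q\|_\nu=o_{\mathbb P}(1)$ as its sample size grows.*

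**Proof.** We use Beran's (1981) construction. Let $F_j(t\mid x)=\Pr(Y\le t,\Delta=j\mid x)$ and $\bar F(t\mid x)=\Pr(Y\ge t\mid x)$. For $t\le\tau$, suppressing $x$,
$$\Lambda(t)=\int_0^t\frac{dF_0}{\bar F},\qquad q(t)=\frac{\varphi}{\bar F(t)}\int_{[t,\tau]}e^\Lambda\,dF_1.$$
Substitute nearest neighbour empirical laws, with ties broken at random. Truncate the estimate of $\bar F$ below at $c_0e^{-M}$, and truncate the result to $[-e^M,e^M]$.

Let the number of neighbours tend to infinity while remaining a vanishing fraction of the sample. By Stone's (1977) theorem, the estimates of $F_j(t\mid X)$ converge in probability at every rational $t$. Every subsequence thus has a further subsequence along which the estimated measures converge weakly, almost surely.

Since $F_0$ has no atoms in $[0,\tau]$, the estimate of $\Lambda$ then converges uniformly. It follows that $\widetilde q(t,X)\to q(t,X)$ except at countably many $t$. As $\nu$ is atomless, dominated convergence completes the proof. ∎

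### 7.3 Discrepancy bounds: examples

Suppose that a linear space of dimension at most $k$ approximates every $f\in\mathcal F$ within $\varepsilon_k\le1$ in sup norm. Then
$$D_n\lesssim1+\sum_{j:\,2^j\le n}2^j\varepsilon_{2^j}.\tag{10}$$
This follows from the rounding argument of Beck and Fiala (1981). Start from $\chi=0$. When the number of coordinates in $(-1,1)$ lies in $(2^j,2^{j+1}]$, consider the part of the cube which preserves the other coordinates and the inner products with the $2^j$-dimensional space. Move to a vertex of this polytope. At most $2^j$ fractional coordinates remain, and each $\langle\chi,f\rangle$ changes by at most $2^{j+2}\varepsilon_{2^j}$. Round the last coordinate arbitrarily.

For the Cox class, Taylor expansion makes $\varepsilon_k$ decrease faster than any power. For a linear class, $\varepsilon_k$ vanishes once $k$ reaches its dimension. For the Hölder class, $\varepsilon_k=O(k^{-\gamma/d})$. Thus (10) gives the first four upper bounds in Section 5.

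The last two follow by multiplying by $W$ the discrepancy of boxes, which is $O(\log^dn)$ (Nikolov, 2017), and that of half-spaces, which is $O(n^{1/2-1/(2d)})$ (Matoušek, 1995).

For the lower bounds, a class realizing every vector in $\{0,\varepsilon\}^k$ on $k\le n$ points has $D_n\ge\varepsilon k/2$. Apply this to distinct strata, to $n$ disjoint Hölder bumps, and to $\lfloor W\rfloor$ disjoint boxes.
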